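\documentclass[12pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathpazo,geometry,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}
\setlist[enumerate]{label=(\roman*),leftmargin=*,itemsep=3pt,topsep=4pt}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\Pcal}{\mathcal P}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{Losing a Sovereign Benchmark}\\[0.3em]
\textbf{Sharp Bounds on Collapse in Counterparty Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

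\begin{abstract}
In the uniform-matching model of Dong and Wu (2026), use of a sovereign benchmark collapses at a critical quality and its liquidity premium jumps to zero. We determine how far this conclusion extends to counterparty networks. We study the largest equilibrium on large symmetric networks in which institutions do equal amounts of business and each counterparty has negligible weight. Costs are independent draws from a single-peaked density that vanishes at zero. If the network's second eigenvalue is at most $\rho$, the quality needed to sustain high adoption rises by a factor of at most $2/(2-\rho)$. If $\rho\le 2/3$, a jump is unavoidable, and it is at least $(2-3\rho)/(2-2\rho)$ times the uniform-matching jump. All three constants are best possible. For each cost distribution we find the exact worst-case quality threshold and the exact eigenvalue beyond which the premium can be continuous. The extremal networks unravel from rare clusters of high costs or, when they are dense, from a vanishing share of forced exits.
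\end{abstract}

\newpage
\section{Introduction}

A bank gains from being able to pledge a government bond only if the institutions it deals with accept that bond. Those institutions need not be a cross-section of the financial system. They may share its region, its custodian, or its dealer. A benchmark can therefore lose its users in one part of the market while it is still widely used elsewhere. Whether such a loss spreads, and how fast, matters for the amount of debt a government can issue before its liquidity premium disappears.

\citet{DW} derive that premium from adoption decisions under uniform matching. With single-peaked adoption costs, high adoption is an equilibrium when benchmark quality exceeds a threshold $b_f$. Noisy revision selects it when quality exceeds a second threshold $b_p$, and $b_f<b_p<2b_f$. When debt issuance pushes quality down through $b_f$, adoption falls from a positive share $A_f$ to zero, and the premium falls with it. Their model thus predicts that benchmark status is lost all at once.

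This paper asks how far uniform matching can be weakened before that prediction fails. We keep their cost assumptions and place institutions on a large symmetric network. All institutions do the same total amount of business, and no single counterparty matters. Costs are drawn independently of position, so a typical institution faces a representative sample of costs. We measure segmentation by an upper bound $\rho$ on the network's second eigenvalue. For example, the bound holds if a fraction $1-\rho$ of everyone's business is matched uniformly, however the rest is arranged. We follow the largest equilibrium, which is where an established benchmark remains as its quality declines.

The first result locates the collapse. We give a formula for a threshold $\bar b(\rho)$ above which high adoption survives on every such network, and we construct a network on which it fails at every lower quality. The threshold stays at $b_f$ until segmentation reaches a positive level and then rises continuously to $b_p$. It never exceeds $2b_f/(2-\rho)$, and this factor cannot be reduced. The factor of two in \citet{DW} is the endpoint of this family of bounds.

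The second result bounds the size of the collapse from below. Each cost distribution has a critical eigenvalue $\rho_d$ strictly between $2/3$ and $1$. Below it, every network loses a positive share of its users at a single quality. For $\rho\le2/3$, that share is asymptotically at least $(2-3\rho)/(2-2\rho)$ times $A_f$. Matching one third of business uniformly therefore guarantees a discontinuous premium. Matching one half uniformly guarantees half of the original jump.

The third result shows that these guarantees cannot be extended. For every admissible distribution and every $\rho>\rho_d$, we construct a network on which adoption declines continuously to zero in the large-population limit. It consists of communities that have the same cost distribution and the same exposure to the rest of the market, but that differ in how they trade internally. They abandon the benchmark one after another. Single-peakedness, which produces the jump under uniform matching, here keeps one community's departure from setting off a general collapse. With nearly identical costs, the same construction shows that the constant $2/3$ and the bound on the jump are sharp.

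The examples need a trigger. In the main model it is a chance cluster of high-cost institutions, which requires a population that is very large relative to each institution's circle of main counterparties. We show that chance alone has no effect on the threshold when all weights are $o(1/\log n)$. If a vanishing share of institutions may be forced out, however, all three results hold unchanged, and the examples can be made nearly dense.

\paragraph{Related literature.}
The closest work is \citet{Peski}, who studies binary coordination with independent payoff shocks on networks where each neighbor has small weight. He shows that equilibrium averages lie between the extreme fixed points of the continuum game. He also shows that the potential maximizer is approximately an equilibrium on every such network, and that it is the only equilibrium outcome on a suitable planar lattice. In the present model, his results place the collapse in $[b_f,b_p]$ and show that both ends are attained. The case $\rho=1$ of Theorem~\ref{thm:survival}(i)--(ii) is therefore his. Our contribution is the exact threshold for every spectral bound and the results on the jump.

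Two of our tools also follow \citet{Peski}. One is that the profiles of neighborhood averages have small metric entropy; our spectral version is close to \citet{BM}. The other is that a contagion wave on a planar lattice can pass around obstacles by percolation. Lemmas~\ref{lem:equilibria}(ii) and~\ref{lem:lattice} are versions of his results, proved here in the form we need. In the second proof, we replace the traveling wave by a fixed profile that is translated across the lattice, in the spirit of the sliding method of \citet{BN}. Contagion through local interaction, and potential arguments that limit it, go back to \citet{Ellison} and \citet{Morris}. That spatial structure replaces a tangency condition by an equal-area condition is known in statistical mechanics \citep{LP} and coding theory \citep{KRU}.

Expansion is known to affect the speed of diffusion \citep{MS} and the size of contagious sets \citep{CFKR}. Abrupt and gradual transitions have both been found in particular networks. The $k$-core of a random graph appears suddenly for $k\ge3$ \citep{PSW}, random fields round first-order transitions in two dimensions \citep{AW}, and \citet{SLD} find both kinds of transition in simulations of planar $k$-core models. \citet{Boudourides} observes that, in a deterministic threshold model, network coupling preserves the uniform equilibria and cannot destabilize them early. Our results concern disturbances that are locally large and negligible in the aggregate, which such a linear analysis does not detect.

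Section~\ref{sec:env} describes the model. Section~\ref{sec:survival} locates the collapse, and Section~\ref{sec:size} bounds its size. Section~\ref{sec:debt} treats selection, debt, and prices. Appendix~\ref{app:proofs} contains the proofs, and Appendix~\ref{app:dense} covers dense networks.

\section{Environment}\label{sec:env}

\paragraph{Costs.}
Each of $n$ institutions decides whether to use a government claim of quality $b$. Using it costs institution $i$ an amount $c_i$. Costs are drawn once, independently, from a distribution $F$ that satisfies the conditions of \citet{DW}.

\begin{assumption}[Single-peaked costs]\label{ass:costs}
$F$ has a continuous density $f$ on $[0,\infty)$, with $f(0)=0$. On $(0,\infty)$ the density is positive and continuously differentiable. For some $c_m>0$, we have $f'>0$ on $(0,c_m)$ and $f'<0$ on $(c_m,\infty)$.
\end{assumption}

Let $Q=F^{-1}$, $C(A)=\int_0^AQ$, and $A_m=F(c_m)$. Then $Q$ is strictly concave on $[0,A_m]$ and strictly convex on $[A_m,1)$.

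\paragraph{Uniform matching.}
We use the following facts from \citet[Lemma 1, Theorems 1 and 3, and their proofs]{DW}. The ratio $Q(A)/A$ falls strictly from infinity to a minimum $b_f$ at a share $A_f>A_m$, and then rises strictly to infinity. For $A>A_f$ we have $Q'(A)>Q(A)/A$. For $b\ge b_f$, the positive solutions of $Q(A)=bA$ are $A_-(b)\le A_f\le A_+(b)$, and they coincide only at $b_f$. Finally, there is $b_p\in(b_f,2b_f)$ such that the potential
\[
 \Pcal(A;b)=\tfrac b2A^2-C(A)
\]
is maximized only at $0$ for $b<b_p$, at $0$ and $A_+(b)$ for $b=b_p$, and only at $A_+(b)$ for $b>b_p$.

\paragraph{Counterparties.}
A \emph{network} is a symmetric nonnegative $n\times n$ matrix $W=(w_{ij})$ with zero diagonal and unit row sums. The weight $w_{ij}$ is the share of $i$'s business done with $j$. Networks are fixed before costs are drawn. At a profile $a\in\{0,1\}^n$, the gain to $i$ from adopting is
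\[
 b\,(Wa)_i-c_i .
\]
Uniform matching is the network $K$ whose off-diagonal weights all equal $1/(n-1)$.

\begin{definition}[$\rho$-market]
For $\rho\in[0,1]$, a \emph{$\rho$-market} is a sequence of networks, with sizes $n\to\infty$, whose second-largest eigenvalues are at most $\rho$ and whose largest weights $\delta_n$ tend to zero.
\end{definition}

In a $\rho$-market, a group containing a share $m$ of institutions does at most a fraction $\rho+(1-\rho)m$ of its business internally. The network $\rho W'+(1-\rho)K$ meets the eigenvalue bound for any network $W'$. When $\rho=1$, the bound imposes nothing.

An \emph{equilibrium} is a pure Nash equilibrium given the realized costs. Call a profile \emph{self-sustaining} if every adopter has a nonnegative gain. Unions of self-sustaining sets of adopters are self-sustaining, and the union of all of them is the largest equilibrium. Let $A_n(b)$ be its adoption share. This is a random, nondecreasing, right-continuous step function. It describes a benchmark that starts with full adoption and, as quality falls, loses each user whose gain turns negative.

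Limits of random quantities are in probability. ``With high probability'' means with probability tending to one.

\section{Survival of high adoption}\label{sec:survival}

Under uniform matching, high adoption needs to withstand only small changes in the aggregate share. On a network, it must also withstand a large change within a small group. The relevant property of costs is therefore a global measure of curvature. For $A>A_m$, define
\begin{equation}\label{eq:sigma}
 q(t,A)=\frac{2\,[C(t)-C(A)-Q(A)(t-A)]}{(t-A)^2},\qquad
 \sigma(A)=\min_{t\in[0,1),\ t\ne A}q(t,A),
\end{equation}
and let $\kappa(b)=\sigma(A_+(b))/b$ for $b\ge b_f$. Lemma~\ref{lem:curvature} shows that $\kappa$ rises continuously and strictly on $[b_f,b_p]$, from $\rho_f\equiv\kappa(b_f)\in(0,1)$ to $1$. Set
\begin{equation}\label{eq:bbar}
 \bar b(\rho)=
 \begin{cases}
 b_f,&0\le\rho\le\rho_f,\\
 \text{the solution in $(b_f,b_p]$ of }\kappa(b)=\rho,&\rho_f<\rho\le1 .
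 \end{cases}
\end{equation}

\begin{theorem}[Survival threshold]\label{thm:survival}
Under Assumption~\ref{ass:costs}, for each $\rho\in[0,1]$:
\begin{enumerate}
\item In every $\rho$-market, $A_n(b)\to0$ for $b<b_f$ and $A_n(b)\to A_+(b)$ for $b>\bar b(\rho)$.
\item In some $\rho$-market, $A_n(b)\to0$ for every $b<\bar b(\rho)$.
\item The threshold satisfies
\[
 \bar b(\rho)\le\frac{2}{2-\rho}\,b_f ,
\]
and no smaller factor is valid for all distributions satisfying Assumption~\ref{ass:costs}.
\end{enumerate}
\end{theorem}

A small group that abandons the benchmark still does about a fraction $1-\rho$ or more of its business with the rest of the market. Those links pull it back. When $\rho b<\sigma(A_+(b))$, the pull is strong enough that no local retreat raises the potential appreciably. When the inequality is reversed, a retreat can raise the potential, and on a suitable network it spreads. The network in part (ii) assigns a fraction $\rho$ of business to neighbors on a planar lattice and matches the rest uniformly. It does not depend on $F$.

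Applying the theorem to smaller values of $\rho$ shows that every quality in $[b_f,\bar b(\rho)]$ is the collapse point of some $\rho$-market.

\section{The size of the collapse}\label{sec:size}

Theorem~\ref{thm:survival} leaves open how adoption passes from $A_+$ to zero. Different parts of a market could fail at different qualities, which would smooth the premium. We now determine when that is possible.

\subsection{A lower bound on the jump}

The function $\rho\,\bar b(\rho)$ increases continuously and strictly from $0$ to $b_p$. Define $\rho_d$ by
\begin{equation}\label{eq:rhod}
 \rho_d\,\bar b(\rho_d)=b_f .
\end{equation}
Let $J(\rho)=A_f$ for $\rho\le\rho_f$, and let
\begin{equation}\label{eq:J}
 J(\rho)=\frac1{1-\rho}\ \min_{A_m\le t<1}\left\{\frac{Q(t)}{\bar b(\rho)}-\rho t\right\}
 \qquad\text{for }\rho_f<\rho<1 .
\end{equation}

\begin{theorem}[Unavoidable jump]\label{thm:jump}
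Under Assumption~\ref{ass:costs}, $\max\{\rho_f,2/3\}<\rho_d<1$. If $\rho<\rho_d$, then
\[
 J(\rho)>0\qquad\text{and}\qquad J(\rho)\ge\frac{2-3\rho}{2-2\rho}\,A_f .
\]
Moreover, every $\rho$-market with $\rho<\rho_d$ has random qualities $\hat b_n$ such that, for each $\eps>0$, with high probability $b_f-\eps\le\hat b_n\le\bar b(\rho)+\eps$ and
\[
 A_n(b)\le\eps\ \text{ for all }b<\hat b_n,\qquad A_n(\hat b_n)\ge J(\rho)-\eps .
\]
\end{theorem}

Equation~\eqref{eq:rhod} compares the first group to leave with the last. No sizable group leaves the high branch before quality falls to $\bar b(\rho)$. For adoption to fade out, the last users must form a small group that sustains itself. Such a group keeps at most about a fraction $\rho$ of its business inside, so it needs quality $b_f/\rho$. When $\rho<\rho_d$, quality is already below that level by the time the first group leaves.

For $\rho\le\rho_f$, Theorems~\ref{thm:survival} and~\ref{thm:jump} reproduce both the location and the size of the uniform-matching jump in every $\rho$-market.

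\subsection{Gradual exit}

\begin{theorem}[Limits of the discontinuity]\label{thm:smooth}
\leavevmode
\begin{enumerate}
\item Under Assumption~\ref{ass:costs}, for each $\rho\in(\rho_d,1]$ there is a $\rho$-market in which $A_n$ converges, uniformly on $[0,\infty)$, to a continuous function.
\item For each $\rho\in(2/3,1]$, some log-normal cost distribution has $\rho_d<\rho$.
\item For each $\rho\in[0,2/3]$ and $\eps>0$, there are a log-normal cost distribution and a $\rho$-market in which, with high probability, no jump of $A_n$ exceeds
\[
 \left(\frac{2-3\rho}{2-2\rho}+\eps\right)A_f .
\]
\end{enumerate}
\end{theorem}

The examples have many communities of equal size. Each institution has a fraction $1-\rho$ of its business matched across the whole market and does the rest within its community. Communities differ in how much of their internal business goes to lattice neighbors. Those with the most local trading unravel first. Each departure weakens the remaining communities, and we choose the mix of communities so that a further fall in quality is needed before more of them follow. Every community collapses abruptly, but the aggregate does not.

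As a numerical illustration, take $F(c)=c^2/(1+c^2)$. Then $b_f=2$ and $b_p\approx2.18$, while $\rho_f\approx0.85$ and $\rho_d\approx0.96$. For these costs, the uniform-matching prediction holds even in a heavily segmented market. When costs are nearly identical, mild segmentation can already move the collapse.

\section{Selection, debt corridors, and prices}\label{sec:debt}

Segmentation does not affect the selection threshold. Suppose institutions revise at independent unit-rate Poisson times, using the logit rule with noise $\eta_n$. The next result combines the Gibbs formula of \citet{Blume} with a mean-field estimate of the kind in \citet{BM}.

\begin{proposition}[Selection on networks]\label{prop:selection}
Under Assumption~\ref{ass:costs}, let $0<b\ne b_p$ and $\eta_n\to0$, and let $A^*$ be the maximizer of $\Pcal(\cdot;b)$. In every $1$-market and for each $\eps>0$, the stationary probability that the adoption share is within $\eps$ of $A^*$ converges to one.
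\end{proposition}

To express the results in terms of debt $x$, we adopt the remaining assumptions of \citet{DW}. Quality $b(x)$ is continuous, rises strictly and then falls strictly, and tends to zero at both ends. Suppose its peak exceeds $b_p$. Let $x_U(b)$ be the largest debt level with quality $b$. The claim delivers a continuous cash payoff $s(x)$ and a service worth $h>0$ per unit of adoption. With discount factor $\beta$, its price in the largest equilibrium is
\[
 p_n(x)=\beta\{s(x)+hA_n(b(x))\}.
\]

\begin{corollary}[The premium at the edge of the corridor]\label{cor:price}
Maintain these conditions and Assumption~\ref{ass:costs}. If $\rho<\rho_d$, then in every $\rho$-market and for each $\eps>0$, with high probability $p_n$ drops by at least $\beta hJ(\rho)-\eps$ at a single debt level in $[x_U(\bar b(\rho))-\eps,\ x_U(b_f)+\eps]$. If $\rho>\rho_d$, then in some $\rho$-market $p_n$ converges uniformly to a continuous function.
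\end{corollary}

The corollary follows from Theorem~\ref{thm:jump} at the debt level $x_U(\hat b_n)$ and from Theorem~\ref{thm:smooth}(i). Up to endpoints, the debt levels that support high adoption in all $\rho$-markets are those with $b(x)\ge\bar b(\rho)$. As $\rho$ rises from $\rho_f$ to $1$, this range shrinks from Dong and Wu's feasibility corridor, $b(x)\ge b_f$, to their coordination corridor, $b(x)\ge b_p$.

\section{Conclusion}

Within the class of networks studied here, a spectral gap of one third makes the loss of benchmark status abrupt for every admissible cost distribution, and no smaller gap does. Integration thus has two effects. It raises the debt level up to which the premium is sure to survive, and it rules out a premium that fades to zero.

We have not settled the knife-edge case $\rho=\rho_d$. The bound on the jump is sharp across distributions, but we do not claim that $J(\rho)$ is the smallest possible jump for each fixed distribution when $\rho_f<\rho<\rho_d$. Markets with dominant dealers are outside the model.

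\newpage
\appendix
\section{Proofs}\label{app:proofs}

Debt and prices play no role below, so we reuse the letters $x$, $s$, and $p$. For $u,v\in\mathbb R^n$, write $\ip uv=n^{-1}\sum_iu_iv_i$, $\|u\|^2=\ip uu$, and $\bar u=\ip u\one$. Scalar functions act on vectors coordinate by coordinate. Extend $F$ by zero to negative arguments. The extension is continuously differentiable and has Lipschitz constant $f_m=f(c_m)$.

For $S,z\ge0$, the \emph{game $(S,z)$} on a network $W$ has gains $S(Wa)_i+z-c_i$. Let $A_n(S,z)$ be the share of its largest equilibrium, so that $A_n(b)=A_n(b,0)$. Define
\[
 \Phi(a)=\tfrac S2\ip a{Wa}+z\bar a-\ip ca,\qquad
 \psi_{S,z}(t)=\tfrac S2t^2+zt-C(t)\quad(0\le t<1).
\]
When one institution switches to adoption, $n\Phi$ changes by its gain. The function $\psi_{S,z}$ is strictly decreasing beyond $F(S+z)$. It therefore has a largest maximizer $M(S,z)$, and $M$ is upper semicontinuous. If $A>A_m$ and $Q(A)=SA+z$, then \eqref{eq:sigma} gives
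\begin{equation}\label{eq:id}
 \psi_{S,z}(A)-\psi_{S,z}(t)=\tfrac12(t-A)^2\,[q(t,A)-S].
\end{equation}
Hence such an $A$ maximizes $\psi_{S,z}$ if and only if $\sigma(A)\ge S$.

\subsection{Cost geometry}

\begin{lemma}[Curvature]\label{lem:curvature}
\leavevmode
\begin{enumerate}
\item On $(A_m,1)$, $\sigma$ is continuous and $Q'(A_m)<\sigma(A)<Q'(A)$. The minimum in \eqref{eq:sigma} is attained at some $t\le A_m$.
\item For $A_m<A<A'<1$, $\sigma(A')-\sigma(A)\ge[1-(A/A')^2]\,[Q'(A)-\sigma(A)]$.
\item $\kappa$ is continuous and strictly increasing on $[b_f,b_p]$. Also $\kappa(b_p)=1$, and $\kappa(b)>1$ for $b>b_p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Integration by parts gives
\[
 q(t,A)=\frac2{(A-t)^2}\int_t^A(v-t)Q'(v)\dd v=2\int_0^1u\,Q'\bigl(t+u(A-t)\bigr)\dd u .
\]
Thus $q$ is an average of $Q'$, whose unique minimum is at $A_m$. With $q(A,A)=Q'(A)$, the last expression is strictly increasing in $t$ on $[A_m,1)$. So $\sigma(A)$ is the minimum of the jointly continuous function $q$ over $t\in[0,A_m]$, and (i) follows.

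For $t\le A_m$, splitting the integral at $A$ gives
\[
 (A'-t)^2q(t,A')\ge(A-t)^2\sigma(A)+[(A'-t)^2-(A-t)^2]\,Q'(A).
\]
Since $(A-t)/(A'-t)\le A/A'$, this proves (ii).

By \eqref{eq:id} with $(S,z)=(b,0)$ and the description of the maximizers of $\Pcal$, the sign of $\kappa(b)-1$ is that of $b-b_p$. Now parametrize by $A\in[A_f,A_+(b_p))$, with $b=Q(A)/A$. Then $\mathrm db/\mathrm dA=(Q'-b)/A$ and $\sigma<b\le Q'$. By (ii), the lower right Dini derivative of $\sigma/b$ is at least
\[
 \frac{2(Q'-\sigma)-\kappa\,(Q'-b)}{bA}>0 .
\]
A continuous function with a positive lower right Dini derivative is strictly increasing.
\end{proof}

\begin{lemma}[Bounds on the thresholds]\label{lem:bounds}
Let $\rho_f<\rho\le1$ and $b=\bar b(\rho)$. Then $b<2b_f/(2-\rho)$. If $\rho<1$, then also
\[
 \frac{2-3\rho}{2-2\rho}\,A_+(b)<J(\rho)\le A_-(b).
\]
\end{lemma}

\begin{proof}
Let $A=A_+(b)$ and $k=(1-\rho)b$. Choose $t_0\le A_m$ with $q(t_0,A)=\sigma(A)=\rho b$. By \eqref{eq:id}, both $A$ and $t_0$ maximize $\psi_{\rho b,kA}$. For $t>t_0$,
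\[
 0\ge\int_{t_0}^t[\rho bv+kA-Q(v)]\dd v>(t-t_0)\left[\tfrac12\rho bt+kA-Q(t)\right],
\]
and so
\begin{equation}\label{eq:half}
 Q(t)>\tfrac12\rho bt+kA .
\end{equation}
Taking $t=A_f<A$ gives $b_f>(1-\rho/2)b$.

Now let $\rho<1$ and $g(t)=Q(t)-\rho bt$, so that $kJ(\rho)$ is the minimum of $g$ on $[A_m,1)$. On that interval $g$ is convex, and $g'(A_m)<0<g'(A)$ by Lemma~\ref{lem:curvature}(i). The minimizer therefore lies in $(A_m,A)$. Applying \eqref{eq:half} there gives $kJ(\rho)>(1-3\rho/2)bA$, which is the lower bound.

Since $kA>0$, the maximizer $t_0$ is interior. Hence $g(t_0)=kA=g(A)\ge kJ(\rho)$. Concavity of $g$ on $[t_0,A_m]$ then gives $g\ge kJ(\rho)$ on all of $[t_0,1)$. Also $Q(t_0)=\rho bt_0+kA>bt_0$ and $t_0<A_f$, so $t_0<A_-(b)$. Thus $kA_-(b)=g(A_-(b))\ge kJ(\rho)$.
\end{proof}

\subsection{Averaging over costs}

For real $y$, let $G(y)=\E(y-c_i)_+$. Then $G'=F$ and $G(y)=\max_{0\le t<1}\{yt-C(t)\}$.

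\begin{lemma}[Uniform averaging]\label{lem:average}
In every $1$-market and for each $B>0$,
\[
 e_n(B)\equiv\sup_{y=Wv,\ \|v\|\le B}\ \Bigl|\,\overline{(y-c)_+}-\overline{G(y)}\,\Bigr|\longrightarrow0 .
\]
\end{lemma}

\begin{proof}
Fix $\eps\in(0,1)$. The eigenvalues of $W$ lie in $[-1,1]$, and their squares sum to $\sum_{i,j}w_{ij}^2\le n\delta_n$. The span $V$ of the eigenvectors whose eigenvalues exceed $\eps$ in modulus therefore has dimension $o(n)$. Each $y$ in the supremum is within $\eps B$ of the ball of radius $B$ in $V$. That ball has an $\eps B$-net with at most $(3/\eps)^{\dim V}=e^{o(n)}$ points.

At a net point $y$, the variables $(y_i-c_i)_+$ are independent and lie in $[0,|y_i|]$. By Hoeffding's inequality, the error exceeds $\eps B$ with probability at most $2e^{-2n\eps^2}$. The error is $2$-Lipschitz in $y$, so a union bound gives $e_n(B)\le5\eps B$ with high probability.
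\end{proof}

Since $a_i(y_i-c_i)\le(y_i-c_i)_+$, every profile $a$ and every $y=Wv$ with $\|v\|\le B$ satisfy
\begin{equation}\label{eq:dual}
 \ip ca\ge\ip ya-\overline{G(y)}-e_n(B).
\end{equation}

\begin{lemma}[Equilibria are approximate fixed points]\label{lem:equilibria}
Consider a $1$-market.
\begin{enumerate}
\item For each $B>0$ there is a random $e_n'\to0$ with the following property. If $a$ is an equilibrium of any game with $S+z\le B$, and $p=F(SWa+z)$, then $\|W(a-p)\|\le e_n'$. In particular, $|\bar a-\bar p|\le e_n'$ and $\|Q(p)-SWp-z\|\le Be_n'$.
\item Fix $(S,z)$, and let $L$ and $H$ be the smallest and largest solutions of $A=F(SA+z)$. For each $\eps>0$, with high probability $L-\eps\le A_n(S,z)\le H+\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $y=SWa+z=W(Sa+z)$ and $u=W^2(a-p)$, so that $\|u\|\le1$. In equilibrium, $a_i$ is a subgradient of $(\cdot-c_i)_+$ at $y_i$. For $t\in(0,1]$, it follows that
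\[
 t\ip au\le\overline{(y+tu-c)_+}-\overline{(y-c)_+}
 \le t\ip pu+\tfrac12f_mt^2+2e_n(B+1).
\]
Hence $\|W(a-p)\|^2=\ip{a-p}u\le f_mt/2+2e_n(B+1)/t$. Taking the infimum over $t$ proves (i).

For (ii), the map $Tp=F(SWp+z)$ is monotone and Lipschitz on $[0,1]^n$. By (i), $\|p-Tp\|\to0$, so $\|p-T^kp\|\to0$ for each fixed $k$. We also have $T^k0\le T^kp\le T^k\one$. These bounds are constant vectors that converge to $L$ and $H$ as $k\to\infty$.
\end{proof}

\subsection{A potential barrier}

Let $W^+$ be the matrix obtained from $W$ by replacing its negative eigenvalues with zero. Then $W^+=W\Pi$ for an orthogonal projection $\Pi$.

\begin{lemma}[Survival]\label{lem:barrier}
Consider a $1$-market whose second eigenvalues have limit superior at most $r\ge0$. Suppose $H>A_m$ satisfies $Q(H)=SH+z$, $Q'(H)>S$, and $rS<\sigma(H)$. Then for each $\eps>0$, with high probability $A_n(S,z)\ge H-\eps$.
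\end{lemma}

\begin{proof}
Write $\psi=\psi_{S,z}$. Choose $m\in(H-\eps,H)$ so close to $H$ that $m>A_m$, $\psi(m)<\psi(H)$, and $rS<\sigma(m)$. By definition,
\[
 C(t)\ge C(m)+Q(m)(t-m)+\tfrac12\sigma(m)(t-m)^2\quad\text{for all }t\in[0,1).
\]
Substituting this into the maximization that gives $G$ yields, for all real $y$,
\begin{equation}\label{eq:G}
 G(y)\le ym-C(m)+\frac{(y-Q(m))^2}{2\sigma(m)} .
\end{equation}

For any profile $a$, let $u=W^+(a-\bar a\one)$. For large $n$, the spectral decomposition gives
\[
 \bar u=0,\qquad \ip a{Wa}\le\bar a^2+\ip au,\qquad S\|u\|^2\le\sigma(m)\ip au .
\]
Apply \eqref{eq:dual} and \eqref{eq:G} with $y=Q(m)\one+Su$ and $B=Q(m)+S$. The result is
\[
 \ip ca\ge C(m)+Q(m)(\bar a-m)+\tfrac S2\ip au-e_n(B).
\]
Consequently, every profile with exactly $\lceil mn\rceil$ adopters satisfies
\[
 \Phi(a)\le\psi(m)+e_n(B)+O(1/n).
\]

On the other hand, the cutoff profile $\xi_i=\one\{c_i\le Q(H)\}$ has $\E\|W\xi-H\one\|^2\le\delta_n$, $\bar\xi\to H$, and $\ip c\xi\to C(H)$. Hence $\Phi(\xi)\to\psi(H)>\psi(m)$.

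Maximize $\Phi$ over profiles with at least $\lceil mn\rceil$ adopters. With high probability, the maximizer has strictly more. Every unilateral deviation then satisfies the constraint, so the maximizer is an equilibrium.
\end{proof}

\subsection{Unraveling on a lattice}

For $d\ge2$, place institutions on the torus $(\mathbb Z/\ell\mathbb Z)^2$ with $\ell=2^{d^3}$. Let $R=R_d$ give equal weight to the $(2d+1)^2-1$ other sites within sup-distance $d$. Limits are taken as $d\to\infty$.

\begin{lemma}[Lattice bound]\label{lem:lattice}
Fix $s,z\ge0$ and $\eps>0$. On $R_d$, with high probability $A_n(s,z)\le M(s,z)+7\eps$.
\end{lemma}

\begin{proof}
\emph{Step 1: a comparison profile.}
Choose $\gamma>0$ with $M'\equiv M(s,z+\gamma)\le M(s,z)+\eps$, and write $\psi=\psi_{s,z+\gamma}$. Let $\Lambda=\{0,\dots,Dd-1\}^2$, where the integer $D$ is chosen below, and let $o_i=\sum_{j\notin\Lambda}R_{ij}$. Let $p$ maximize
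\[
 \frac s2\sum_{i,j\in\Lambda}R_{ij}p_ip_j+\sum_{i\in\Lambda}\bigl[(z+\gamma+so_i)p_i-C(p_i)\bigr]
\]
over $[0,F(s+z+\gamma)]^\Lambda$, and set $p=1$ outside $\Lambda$. Optimality in each coordinate gives
\begin{equation}\label{eq:profile}
 p_i=F\bigl(s(Rp)_i+z+\gamma\bigr),\qquad i\in\Lambda .
\end{equation}

At the constant profile $M'$, the objective is at least $|\Lambda|\psi(M')$. At $p$, it is at most $\sum_{i\in\Lambda}\psi(p_i)+4s|\Lambda|/D$. This is because $2p_ip_j\le p_i^2+p_j^2$ and at most $4|\Lambda|/D$ sites have $o_i>0$. So the average of $\psi(M')-\psi(p_i)$ over $\Lambda$ is at most $4s/D$. The function $\psi(M')-\psi(t)$ is nonnegative, and it is bounded away from zero for $t\ge M'+\eps$. We can therefore fix $D$, independently of $d$, so that the average of $p$ over $\Lambda$ is at most $M'+2\eps$.

Let $p^x$ be the translate of $p$ by $x$. If $x$ and $x'$ are adjacent sites, then $|Rp^x-Rp^{x'}|\le1/d$ at every site.

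\emph{Step 2: moving the profile.}
Choose $\alpha\in(0,\min\{\eps,1/2\})$ with $4s\alpha\le\gamma$ and $F(s+z)<1-\alpha$. Draw independent uniform variables $V_i$ on $(0,1)$, and independently \emph{mark} each site with probability $\alpha$. Set $F(c_i)=1-\alpha V_i$ at marked sites and $F(c_i)=(1-\alpha)V_i$ elsewhere. The costs then have the required joint law. Marked institutions never adopt, and $F(c_i)\ge(1-\alpha)V_i$ at every site.

Define $\xi^x_i=\one\{(1-\alpha)V_i\le p^x_i\}$. This variable equals one outside $x+\Lambda$ and has mean at most $p_i^x+2\alpha$. Call $x$ \emph{good} if $R\xi^x\le Rp^x+3\alpha$ at every site and the average of $\xi^x$ over $x+\Lambda$ is at most $M'+2\eps+3\alpha$. Goodness depends only on the $V_i$ in $x+\Lambda$. By Hoeffding's inequality, it fails with probability at most
\begin{equation}\label{eq:bad}
 [(D+2)^2d^2+1]\,e^{-2\alpha^2d^2}.
\end{equation}

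Let $a$ be the largest equilibrium, and call $x$ \emph{cleared} if $a\le\xi^x$. If all of $x+\Lambda$ is marked, then $x$ is cleared. Suppose $x$ is good and cleared, $x'$ is adjacent to $x$, and $d\ge1/\alpha$. By \eqref{eq:profile}, any adopter $i\in x'+\Lambda$ satisfies
\[
 (1-\alpha)V_i\le F(c_i)\le F\bigl(s(R\xi^x)_i+z\bigr)
 \le F\bigl(s(Rp^{x'})_i+4s\alpha+z\bigr)\le p_i^{x'} .
\]
So $x'$ is cleared as well.

\emph{Step 3: reaching most sites.}
Fix $x$ and let $N=\lfloor\sqrt\ell\rfloor$. Consider the blocks $x+Dd\,k+\Lambda$ for $k\in\mathbb Z^2$ with $|k|_\infty\le N$. For large $d$, they span less than half the side of the torus. Call a block \emph{open} if all its sites are good, and \emph{closed} otherwise. By \eqref{eq:bad}, a block is closed with probability $\pi_d\to0$. Blocks whose indices agree modulo $2$ in both coordinates are mutually independent.

Suppose no nearest-neighbor path of open blocks joins $k=0$ to $|k|_\infty=N$. Then block $0$ is closed, or it is surrounded by a circuit of closed blocks in which diagonal steps are allowed. There are at most $j8^j$ such circuits of length $j$, and each contains at least $j/4$ independent blocks. The path therefore exists except with probability at most
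\[
 \pi_d+\sum_{j\ge4}j8^j\pi_d^{j/4}\longrightarrow0 .
\]

Condition on the $V_i$ and fix such a path. It has at least $N$ blocks, and each is entirely marked, independently, with probability $\alpha^{D^2d^2}$. Since $N\alpha^{D^2d^2}\to\infty$, with high probability one of them is. Writing that block as $y+\Lambda$, we see that $y$ is cleared. Step 2 carries this property along the path to $x$.

Thus the expected fraction of sites that are both good and cleared tends to one. For each such $x$, the average of $a$ over $x+\Lambda$ is at most $M(s,z)+6\eps$. Averaging over $x$ completes the proof.
\end{proof}

Call $(S,z)$ \emph{bistable} if $Q(A)=SA+z$ has three solutions $L<I<H$ in $[0,1)$. Since $Q'$ strictly falls and then strictly rises, there can be no more. Rolle's theorem shows that $L<A_m<H$, that $Q'(I)<S$, and that $Q'>S$ at $L$ and $H$, where $Q'(0)=\infty$. Thus $Q(A)\le SA+z$ exactly on $[0,L]\cup[I,H]$.

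\begin{lemma}[A single community]\label{lem:community}
Let $(S,z)$ be bistable, and let $W=r_dR_d+(1-r_d)K$ with $r_d\in[0,1]$ and $r_d\to r$. Then $A_n(S,z)\to H$ if $rS<\sigma(H)$, and $A_n(S,z)\to L$ if $rS>\sigma(H)$.
\end{lemma}

\begin{proof}
The second eigenvalue is at most $r_d$, so the first case follows from Lemmas~\ref{lem:equilibria}(ii) and~\ref{lem:barrier}. For the second, let $s=rS>\sigma(H)$. Let $\mu$ be the infimum of the numbers $m$ such that $A_n(S,z)\le m$ with high probability. By Lemma~\ref{lem:equilibria}(ii), it suffices to rule out $\mu>L$.

For any $\gamma>0$, with high probability the largest equilibrium satisfies
\[
 SWa+z\le sRa+z+(S-s)\mu+\gamma .
\]
It is then self-sustaining in the game $(s,z+(S-s)\mu+\gamma)$ on $R_d$. Lemma~\ref{lem:lattice} and upper semicontinuity give $\mu\le M_0\equiv M(s,z+(S-s)\mu)$.

If $\mu>L$, then $M_0$ is interior and $Q(M_0)=sM_0+z+(S-s)\mu\le SM_0+z$. Hence $M_0\in[I,H]$, and in particular $\mu\le H$. Consider $\tilde\psi=\psi_{s,z+(S-s)H}$. It is the sum of the function maximized by $M_0$ and a nondecreasing linear function. So $\tilde\psi(t)\le\tilde\psi(M_0)$ for $t\le M_0$. Its derivative,
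\[
 \tilde\psi'(t)=[St+z-Q(t)]+(S-s)(H-t),
\]
is nonnegative on $[M_0,H]$ and negative beyond $H$. Thus $H$ maximizes $\tilde\psi$. By \eqref{eq:id}, $\sigma(H)\ge s$, a contradiction.
\end{proof}

\subsection{The survival threshold}

\begin{proof}[Proof of Theorem~\ref{thm:survival}]
Lemma~\ref{lem:equilibria}(ii) gives the upper bounds in (i). If $b>\bar b(\rho)$, then $\kappa(b)>\rho$ and $Q'(A_+(b))>b$. Lemma~\ref{lem:barrier} then gives the lower bound.

For (ii), take $W=\rho R_d+(1-\rho)K$. If $b_f<b<\bar b(\rho)$, then $(b,0)$ is bistable with $L=0$, and $\rho b>\sigma(A_+(b))$. Lemma~\ref{lem:community} gives $A_n(b)\to0$. Lower qualities are covered by monotonicity and by (i).

The inequality in (iii) is immediate for $\rho\le\rho_f$ and follows from Lemma~\ref{lem:bounds} otherwise. Sharpness is trivial at $\rho=0$. For $\rho>0$, let $\log c_i$ be normal with mean zero and standard deviation $\nu\to0$. Then $c_i\to1$ in $L^1$, $c_m\to1$, and $f\to0$ uniformly outside any neighborhood of $1$. It follows that $b_f=\min_cc/F(c)\to1$. Since $A_f=Q(A_f)/b_f>c_m/b_f$, also $A_f\to1$. Fix $b\in(1,2/(2-\rho))$. Then $A_+(b)\to1$ and $C(A_+(b))\to1$, so
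\[
 \kappa(b)\le\frac{q(0,A_+(b))}b=2-\frac{2C(A_+(b))}{bA_+(b)^2}\longrightarrow2-\frac2b<\rho .
\]
Hence $b<\bar b(\rho)$ for small $\nu$. Together with the upper bound, this gives
\begin{equation}\label{eq:lognormal}
 b_f\to1,\qquad A_f\to1,\qquad \bar b(\rho)\to\frac2{2-\rho}\qquad\text{as }\nu\to0,
\end{equation}
which proves sharpness.
\end{proof}

\subsection{The unavoidable jump}

\begin{proof}[Proof of Theorem~\ref{thm:jump}]
\emph{Step 1: the constants.}
The function $\rho\bar b(\rho)$ is below $b_f$ at $\rho_f$ and above it at $1$. It is also below $b_f$ at $2/3$, either because $2/3\le\rho_f$ or by Lemma~\ref{lem:bounds}. This locates $\rho_d$.

Fix $\rho<\rho_d$ and write $\bar b=\bar b(\rho)$ and $J=J(\rho)$. The bounds on $J$ are immediate if $\rho\le\rho_f$. Otherwise, $Q(t)\ge b_ft$ and $\rho\bar b<b_f$ give $J>0$, and Lemma~\ref{lem:bounds} gives the other bound. In both cases $J\le A_f$.

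\emph{Step 2: a gap in the equilibrium shares.}
Fix $\eps\in(0,J/2)$. We claim that for some $\gamma\in(0,\eps)$ there is no network $W$ with second eigenvalue at most $\rho$, quality $b\le\bar b+\gamma$, and vector $p\in[0,F(\bar b+1)]^n$ such that
\[
 \|Q(p)-bWp\|\le\gamma\qquad\text{and}\qquad \eps/2\le\bar p\le J-\eps/2 .
\]
Suppose otherwise, and let $\gamma\to0$. Along a subsequence, the qualities converge to some $b\le\bar b$, and the empirical distributions of $p$ converge to the law of a variable $X\in[0,F(\bar b+1)]$. Its mean $m$ lies in $(0,J)$. Since $\overline{Wp}=\bar p$ and $\ip p{Wp}\le\rho\|p\|^2+(1-\rho)\bar p^2$, we obtain
\begin{equation}\label{eq:moments}
 \E Q(X)=bm,\qquad \E[XQ(X)]\le b\,[\rho\,\E X^2+(1-\rho)m^2].
\end{equation}
The equality and $Q(t)\ge b_ft$ imply $b\ge b_f$.

If $\rho\le\rho_f$, then $b=b_f$. The inequality in \eqref{eq:moments} gives $\E X^2\le m^2$, so $X$ is constant. Then $Q(m)=b_fm$, and $m=A_f=J$, a contradiction.

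If $\rho>\rho_f$, let $g(t)=Q(t)/b-\rho t-(1-\rho)m$. By \eqref{eq:J}, $g>0$ on $[A_m,1)$. On $[0,A_m]$ it is concave, with $g(0)<0$. Hence there is $t_1$ such that $g(t)$ has the sign of $t-t_1$. By \eqref{eq:moments}, $\E g(X)=0$ and $\E[Xg(X)]\le0$. Thus $\E[(X-t_1)g(X)]\le0$, and $X$ is again constant. Now $Q(m)=bm$, so Lemma~\ref{lem:bounds} gives $m\ge A_-(b)\ge A_-(\bar b)\ge J$. This contradiction proves the claim.

\emph{Step 3: crossing the gap.}
By the claim and Lemma~\ref{lem:equilibria}(i), with high probability $A_n(b)\notin[\eps,J-\eps]$ simultaneously for all $b\le\bar b+\gamma$. Let $\hat b_n=\min\{b:A_n(b)\ge J/2\}$. By Theorem~\ref{thm:survival}(i), with high probability $b_f-\gamma\le\hat b_n\le\bar b+\gamma$. The two bounds on $A_n$ follow.
\end{proof}

\subsection{Communities that exit in sequence}

Fix $\rho\in(0,1)$. A community that faces quality $b$ and market-wide adoption $m$ plays the game $(S,z)=(\rho b,(1-\rho)bm)$. When this game is bistable, let $L(b,m)$ and $H(b,m)$ be its extreme solutions, and put
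\[
 \theta(b,m)=\frac{m-L}{H-L},\qquad \tau(b,m)=\frac{\sigma(H)}{\rho b}.
\]
A fraction $\theta$ of communities must be at $H$ for aggregate adoption to equal $m$. By Lemma~\ref{lem:community}, a community stays at $H$ if its lattice weight is below $\tau$.

The three solutions of $A=F(SA+z)$ are simple. By the implicit function theorem, bistability is a relatively open condition on $b>0$, $m\ge0$, and $L$ and $H$ are continuously differentiable. Also $\partial_mH>0$, and both solutions strictly increase in $b$ when $m>0$.

\begin{lemma}[Gradual exit]\label{lem:gradual}
Let $b_f<b_1<\bar b(\rho)$, $m_1=A_+(b_1)$, and $0\le m_0<m_1$. Suppose that, for every $m\in[m_0,m_1]$, the community game at $(b_1,m)$ is bistable, with $\theta\ge0$ and $\partial_m\theta>0$. Then in some $\rho$-market, $\max\{A_n,m_0\}$ converges uniformly on $[0,\infty)$ to a continuous function.
\end{lemma}

\begin{proof}
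\emph{Step 1: the network.}
Since $Q'>b_1$ on $[m_1,1)$, we have $H(b_1,m_1)=m_1$. Hence $\theta(b_1,m_1)=1$ and $\tau(b_1,m_1)=\kappa(b_1)/\rho<1$.

Let $\tilde b(m)=b_1-\gamma(m_1-m)$ and $b_0=\tilde b(m_0)$. For small $\gamma>0$, we have $b_0>b_f$, and the game is bistable on the rectangle $[b_0,b_1]\times[m_0,m_1]$. Along the path $(\tilde b(m),m)$, the function $\theta$ is strictly increasing. It is nonnegative because $L$ is nondecreasing in $b$. Along the same path, $H$ increases at a rate bounded away from zero uniformly in small $\gamma$. By Lemma~\ref{lem:curvature}(ii), so does $\sigma(H)$. Since $\tilde b$ increases at rate $\gamma$, the function $\tau$ is also strictly increasing along the path when $\gamma$ is small.

There is therefore a continuous, strictly increasing $r:[0,1]\to[0,1)$ with
\begin{equation}\label{eq:design}
 r\bigl(\theta(\tilde b(m),m)\bigr)=\tau(\tilde b(m),m),\qquad m_0\le m\le m_1 .
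\end{equation}
If $\theta(b_0,m_0)>0$, extend $r$ linearly to $r(0)=0$. Take $k_d=\lceil\log d\rceil$ copies of the torus. Give copy $j$ the internal network $W^{(j)}=r(j/k_d)R_d+(1-r(j/k_d))K$, and set
\[
 W=\rho\,\mathrm{diag}\bigl(W^{(1)},\dots,W^{(k_d)}\bigr)+(1-\rho)K_n ,
\]
where $K_n$ is uniform matching among all $n=k_d\ell^2$ institutions. This is a $\rho$-market.

\emph{Step 2: the aggregate response.}
Let $\Gamma_n(b,m)$ be the average over $j$ of the largest equilibrium share in the game $(\rho b,(1-\rho)bm)$ on $W^{(j)}$. Two comparisons link it to $A_n$.
\begin{enumerate}[label=(\alph*)]
\item If $\Gamma_n(b,m)\ge m+1/n$, then $A_n(b)\ge m$. Indeed, the community equilibria together form a profile with $K_na\ge m$, which is self-sustaining on $W$.
\item If $A_n(b)\le m-1/n$, then $A_n(b)\le\Gamma_n(b,m)$. Indeed, the largest equilibrium has $K_na\le m$, so its restriction to each community is self-sustaining in the community game.
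\end{enumerate}

On the rectangle, apply Lemma~\ref{lem:community} to community $\lceil tk_d\rceil$ for each $t\in(0,1]$ with $r(t)\ne\tau$. Dominated convergence gives
\[
 \Gamma_n\to\Gamma\equiv(1-\phi)L+\phi H,\qquad
 \phi(b,m)=\mathrm{Leb}\{t\in[0,1]:r(t)<\tau(b,m)\}.
\]
The function $\Gamma$ is continuous, and $\Gamma(\tilde b(m),m)=m$ by \eqref{eq:design}. Each community's share is nondecreasing in $b$, and $L<A_m<H$ throughout. Hence $\phi$ is nondecreasing in $b$, and $\Gamma$ is strictly increasing in $b$ when $m>0$.

\emph{Step 3: qualities between $b_0$ and $b_1$.}
Let $b=\tilde b(m^*)$ with $m^*\in(m_0,m_1)$. For $m\in(m_0,m_1]$, Step 2 shows that $\Gamma(b,m)-m$ has the sign of $m^*-m$. By (a), $A_n(b)\ge m$ with high probability for each $m<m^*$.

Let $\mu$ be the infimum of the numbers $m$ such that $A_n(b)\le m$ with high probability. Then $m^*\le\mu\le A_+(b)<m_1$, using Lemma~\ref{lem:equilibria}(ii). By (b), $\mu\le\Gamma(b,m)$ for every $m\in(\mu,m_1]$. Hence $\mu\le\Gamma(b,\mu)$, which forces $\mu=m^*$. So $A_n(b)\to m^*$.

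\emph{Step 4: qualities above $b_1$.}
If $b>b_1$, then $r(1)\rho b=\kappa(b_1)b<\sigma(A_+(b))$. For $m$ slightly below $A_+(b)$, the equation $Q(H)=\rho bH+(1-\rho)bm$ has a solution $H\in(m,A_+(b))$. By continuity, it satisfies $Q'(H)>\rho b$ and $r(1)\rho b<\sigma(H)$. Lemma~\ref{lem:barrier} and dominated convergence give $\Gamma_n(b,m)\ge(m+H)/2$ with high probability. By (a) and Lemma~\ref{lem:equilibria}(ii), $A_n(b)\to A_+(b)$.

By monotonicity, $\max\{A_n,m_0\}$ now converges at every $b$. The limit equals $m_0$ up to $b_0$, rises linearly to $m_1$ at $b_1$, and equals $A_+$ afterward. It is continuous and tends to one. The functions $\max\{A_n,m_0\}$ are nondecreasing and at most one, so the convergence is uniform.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
\emph{Part (i).}
We may assume $\rho<1$, since every $\rho$-market is a $1$-market. Because $\rho>\rho_d$, we can choose $b_1\in(b_f/\rho,\bar b(\rho))$. We verify the hypotheses of Lemma~\ref{lem:gradual} with $m_0=0$. Write $S=\rho b_1$ and $k=(1-\rho)b_1$.

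The game is bistable at $m=0$ because $S>b_f$. At $m=m_1$, the point $m_1$ is a strict local maximizer of $\psi_{S,km_1}$. It is not a global maximizer, because $\sigma(m_1)<S$. A global maximizer is interior, and a local minimizer lies between the two, so this game is also bistable. The function $Q(t)-St$ rises, falls, and rises again. The game is therefore bistable at every intermediate $m$.

As functions of $m$, $L$ and $H$ invert increasing pieces of $[Q(t)-St]/k$ that lie on opposite sides of $A_m$. Hence $L$ is increasing and convex, while $H$ is increasing and concave. We have $L(0)=0<H(0)$ and $L(m_1)<m_1=H(m_1)$. It follows that $0\le L\le m\le H\le m_1$, so $\theta\ge0$. With primes denoting derivatives in $m$,
\begin{align*}
 (H-L)^2\,\partial_m\theta
 &=(H-L)-(m-L)H'-(H-m)L'\\
 &\ge(H-L)-mH'-(m_1-m)L'\\
 &\ge(H-L)-[H-H(0)]-[L(m_1)-L]\\
 &=H(0)-L(m_1)>0 .
\end{align*}
The third line uses concavity of $H$ and convexity of $L$. The last uses $L(m_1)<A_m<H(0)$. Lemma~\ref{lem:gradual} now applies.

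\emph{Part (ii).}
By \eqref{eq:lognormal}, $\rho\bar b(\rho)/b_f\to2\rho/(2-\rho)$, which exceeds one when $\rho>2/3$.

\emph{Part (iii).}
Use the log-normal family in \eqref{eq:lognormal}. If $\rho=0$, it suffices to take $\nu$ so small that $(1+\eps)A_f\ge1$. Let $\rho>0$. As $b_1\uparrow2/(2-\rho)$, the ratio $(1/b_1-\rho)/(1-\rho)$ decreases to $(2-3\rho)/(2-2\rho)\in[0,1)$. We can therefore fix $b_1\in(1,2/(2-\rho))$ and $m_0\in(0,1)$ with
\[
 \frac{1/b_1-\rho}{1-\rho}<m_0<\frac{2-3\rho}{2-2\rho}+\frac\eps2 .
\]
Let $S=\rho b_1$, $k=(1-\rho)b_1$, and $z=km$. Then $0<z<1<S+z$ for all $m\in[m_0,1]$. Choose $\alpha\in(0,1/2)$ such that $S\alpha+z\le1-\alpha$ and $S(1-\alpha)+z\ge1+\alpha$ on this range.

For small $\nu$, the function $F(SA+z)-A$ has signs $+,-,+,-$ at $A=0,\alpha,1-\alpha,1$. So the game is bistable, and the cutoffs $SL+z$ and $SH+z$ are at least $\alpha$ away from one. Uniformly in $m$, it follows that $L\to0$ and $H\to1$. Their derivatives in $m$ equal $kf/(1-Sf)$, with $f$ evaluated at the respective cutoffs, and so tend to zero. Hence $\theta\to m$ and $\partial_m\theta\to1$ uniformly.

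By \eqref{eq:lognormal}, for small $\nu$ we also have $b_f<b_1<\bar b(\rho)$, $m_0<m_1$, and
\[
 m_0<\left(\frac{2-3\rho}{2-2\rho}+\eps\right)A_f .
\]
In the market given by Lemma~\ref{lem:gradual}, the largest jump of $\max\{A_n,m_0\}$ tends to zero. The largest jump of $A_n$ exceeds it by at most $m_0$.
\end{proof}

\subsection{Stationary selection}

\begin{proof}[Proof of Proposition~\ref{prop:selection}]
By detailed balance, the stationary probability of $a$ is proportional to $\exp\{n\Phi(a)/\eta_n\}$, where $\Phi$ belongs to the game $(b,0)$. For real $\zeta$, let $V(\zeta)=\max_t\{\Pcal(t;b)+\zeta t\}$. Completing the square gives $G(y)\le V(\zeta)+(y-\zeta)^2/(2b)$.

For any profile $a$, let $u=W^+a$. Then $\ip a{Wa}\le\ip au$ and $\|u\|^2\le\ip au$. Inequality \eqref{eq:dual} with $y=\zeta\one+bu$ yields
\[
 \Phi(a)+\zeta\bar a\le V(\zeta)+e_n(|\zeta|+b).
\]
Since $A^*$ is the unique maximizer, $V'(0)=A^*$. Choose $\zeta>0$ with $V(\pm\zeta)\le V(0)\pm\zeta A^*+\zeta\eps/2$. Every profile with $|\bar a-A^*|\ge\eps$ then has $\Phi(a)\le V(0)-\zeta\eps/2+e_n(\zeta+b)$.

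As in Lemma~\ref{lem:barrier}, the cutoff profile at $Q(A^*)$ has potential converging to $V(0)$. With high probability, the profiles with $|\bar a-A^*|\ge\eps$ therefore have total stationary probability at most $2^n\exp\{-n\zeta\eps/(4\eta_n)\}$, which tends to zero.
\end{proof}

\section{Dense networks and forced exits}\label{app:dense}

The lattice in Appendix~\ref{app:proofs} is large enough to contain, by chance, a whole region of prohibitive costs. With more widely spread weights, such regions do not arise. A small outside shock can take their place.

\begin{proposition}[Dense networks]\label{prop:dense}
Maintain Assumption~\ref{ass:costs}.
\begin{enumerate}
\item In any $1$-market with $\delta_n\log n\to0$, $A_n(b)\to A_+(b)$ for every $b>b_f$.
\item Suppose that a market may also specify, before costs are drawn, $o(n)$ institutions that are barred from adopting. Then Theorems~\ref{thm:survival}--\ref{thm:smooth} hold as stated, and their examples can be chosen with $\delta_n=O((\log n)^5/n)$.
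\end{enumerate}
\end{proposition}

\begin{proof}
For (i), take $m\in(A_-(b),A_+(b))$, so that $Q(m)<bm$, and let $\xi_i=\one\{c_i\le Q(m)\}$. By Hoeffding's inequality, the probability that $b(W\xi)_i<Q(m)$ for some $i$ is at most $n\exp\{-2(m-Q(m)/b)^2/\delta_n\}\to0$. So $\xi$ is self-sustaining with high probability. Let $m\uparrow A_+(b)$ and use Lemma~\ref{lem:equilibria}(ii).

For (ii), assign barred institutions an infinite cost and consider only profiles in which they do not adopt. By the Cauchy--Schwarz inequality, this changes $e_n(B)$ by $o(1)$. Removing them from a cutoff profile changes its share and its potential by $o(1)$. Lemmas~\ref{lem:average}--\ref{lem:barrier} therefore remain valid, and so do Theorem~\ref{thm:survival}(i) and Theorem~\ref{thm:jump}.

For the examples, take $d$ large and $\ell=\lceil d\log^2d\rceil$. In each torus, bar a square of side $\lceil d\log d\rceil$, which is a vanishing share of its sites. Steps 1 and 2 of Lemma~\ref{lem:lattice} are unchanged. In place of Step 3, \eqref{eq:bad} and a union bound show that, with high probability, every site is good. For large $d$, some translate $x+\Lambda$ lies in the barred square, so $x$ is cleared. By Step 2, every site is then cleared, and Lemma~\ref{lem:lattice} follows. The later proofs use no other property of $\ell$. Finally, $n\le k_d\ell^2=O(d^2\log^5d)$ and $\delta_n=O(d^{-2})$.
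\end{proof}

\end{document}
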